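# How Exact Can a Minibatch Wasserstein AutoEncoder Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The $p$-Wasserstein distance between the data and a Lipschitz generator is the infimum of a reconstruction error plus a Wasserstein penalty in latent space (Patrini et al., 2019). Training replaces this penalty by the mean of a loss on $M$ latent codes. We ask how accurately the identity can then hold, uniformly over data and generators, if the loss may be any function of the minibatch.

For a $d$-dimensional prior on a compact space with $d>2p$, the answer depends on how the weight $\beta$ of the penalty is measured. If the loss is Lipschitz on every batch, the best error at fixed weight has order $M^{-1/d}$. If only its mean is Lipschitz, the error at fixed weight is at least of order $M^{-2/d}$. Weight $O(\log M)$ attains this order when $d>4$ and the prior has a density bounded above and below on a sphere or convex body. If the mean only has range at most $\beta$, the best error is $(\beta M^3)^{-1/(d-1)}$ up to constants, for $d\ge 3p$ and all $\beta$ above a constant. The results concern expected objectives and do not control the variance of the losses.

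## 1 INTRODUCTION

Generative autoencoders learn a data distribution $P_X$ by decoding samples from a fixed prior. Optimal Transport (OT) supplies a training principle for them. In the Wasserstein AutoEncoder (WAE) (Tolstikhin et al., 2018), an encoder minimizes the reconstruction error while a penalty pushes the distribution of its codes towards the prior.

Patrini et al. (2019) found a penalty that loses nothing. With the latent Wasserstein distance, weighted by the Lipschitz constant of the decoder, the optimal value *equals* the Wasserstein distance between data and model. Their Hungarian and Sinkhorn AutoEncoders (HAE, SAE) estimate this penalty on minibatches. Stochastic optimization then targets the mean of the minibatch loss, for which the equality can fail. For the Hungarian loss, known bounds give an error $O(M^{-1/d})$ with batch size $M$ and latent dimension $d>2p$.

That rate is not an obvious limit, because a penalty does not have to estimate the latent distance. It only has to dominate this distance and be small at the prior. We study how much can be gained from this freedom, for compact latent spaces with $d>2p$.

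First, among losses that are Lipschitz on every batch with a fixed constant, the Hungarian rate is optimal. The same argument limits the Sinkhorn divergence at every regularization strength.

Second, if only the mean loss is Lipschitz, no penalty of fixed weight beats $M^{-2/d}$. For regular priors and $d>4$, we construct a penalty of logarithmic weight with this error.

Third, and this is the main result, for $d\ge3p$ we determine the best error of all penalties whose range is at most $\beta$, once $\beta$ exceeds a constant. It has order $(\beta M^3)^{-1/(d-1)}$. At fixed weight, accuracy $\delta$ therefore requires, and is achieved by, batches of order $\delta^{-(d-1)/3}$. The Hungarian loss needs $\delta^{-d}$.

## 2 PRINCIPLES OF MINIBATCH AUTOENCODING

### 2.1 OPTIMAL TRANSPORT

Fix $p\ge1$, a compact latent space $(\mathcal Z,\rho)$ of diameter at most one, and a prior $P$. Write $W_p$ for the $p$-Wasserstein distance. We call $P$ *$d$-dimensional* if there are $A\ge1\ge a>0$ such that:

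* for $0<h\le1$, at most $Ah^{-d}$ Borel sets of diameter at most $h$ cover $\mathcal Z$;
* for every set $S$ of at most $s$ points, $P\{z:\rho(z,S)<as^{-1/d}\}\le1/4$.

Every prior with a density on a $d$-dimensional sphere or convex body qualifies. This includes hyperspherical and Dirichlet priors. We call $P$ *regular* if $\mathcal Z$ is such a set, with the Euclidean metric and diameter one, and the density is bounded above and away from zero. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $p$, $d$, $\mathcal Z$ and $P$.

Put $h_j=2^{-j}$ and fix a depth $J$. Round each point to an $h_J$-net, round the result to an $h_{J-1}$-net, and continue. This gives nested partitions $\mathcal C_1,\dots,\mathcal C_J$, where $\mathcal C_j$ has at most $Ah_j^{-d}$ cells of diameter at most $4h_j$. By Weed and Bach (2019, Proposition 1),

$$
W_p^p(Q,Q')\le C\Big(h_J^p+\sum_{j=1}^Jh_j^p\,\tau_j(Q,Q')\Big),\qquad \tau_j(Q,Q')=\sum_{B\in\mathcal C_j}|Q(B)-Q'(B)|. \tag{1}
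$$

### 2.2 MINIBATCH PENALTIES

Let $G:\mathcal Z\to\mathcal X$ be a decoder and $P_G=G_\#P$. Let $Q_Z$ be the aggregated posterior of an encoder $Q(Z|X)$. A penalty $D$ defines the objective

$$
\mathcal L_D(P_X,G)=\inf_{Q(Z|X)}\Big\{\big(\mathbb E\,d_{\mathcal X}(X,G(Z))^p\big)^{1/p}+D(Q_Z)\Big\}.
$$

The theorem of Patrini et al. gives $\mathcal L_D=W_p(P_X,P_G)$ for $D=W_p(\cdot,P)$ and $1$-Lipschitz $G$. We measure the failure of this identity by

$$
\operatorname{gap}(D)=\sup\big|\mathcal L_D(P_X,G)-W_p(P_X,P_G)\big|.
$$

The supremum runs over compact metric spaces $\mathcal X$, non-atomic $P_X$ and $1$-Lipschitz $G$. For $\gamma$-Lipschitz decoders one uses $\gamma D$, and the gap scales by $\gamma$.

A *minibatch penalty of size $M$* has the form

$$
D(Q)=\mathbb E\,\ell(z_1,\dots,z_M),\qquad z_1,\dots,z_M\sim Q\ \text{independently},
$$

with $\ell$ bounded and Borel. The loss may depend on $P$ in any way. Prior samples, random projections and other auxiliary randomness are averaged into $\ell$. Any polynomial of degree at most $M$ in integrals $\int\psi\,dQ$ of bounded functions is such a penalty: evaluate the factors of each monomial on different codes.

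We consider three meanings of "weight at most $\beta$":

1. *Batchwise Lipschitz:* $|\ell(z)-\ell(z')|\le\beta\big(\frac1M\sum_i\rho(z_i,z_i')^p\big)^{1/p}$.
2. *Lipschitz:* $|D(Q)-D(Q')|\le\beta W_p(Q,Q')$.
3. *Bounded:* $|D(Q)-D(Q')|\le\beta$.

Each condition implies the next. Let $\Delta_i(M,\beta)$ be the infimum of the gap over minibatch penalties of size $M$ that satisfy condition $i$.

### 2.3 THEORETICAL CONTRIBUTIONS

**Theorem 2.1.** *Let $P$ be $d$-dimensional with $d>2p$, and let $M\ge2$ and $\beta\ge1$.*

1. *For batchwise Lipschitz penalties,*
$$c\,(\beta^pM)^{-1/d}\le\Delta_1(M,\beta)\le CM^{-1/d}.$$

2. *For Lipschitz penalties,*
$$\Delta_2(M,\beta)\ge c\,\beta^{-p/(d-2p)}M^{-2/d}.$$
*If $P$ is regular, $d>4$ and $\beta\ge C\log M$, then $\Delta_2(M,\beta)\le CM^{-2/d}$.*

3. *For bounded penalties,*
$$\Delta_3(M,\beta)\ge c\,(\beta M^3)^{-1/(d-1)}.$$
*If $d\ge3p$ and $\beta\ge C$, then $\Delta_3(M,\beta)\le C(\beta M^3)^{-1/(d-1)}$.*

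In particular, no minibatch penalty is exact. The proof is in Appendices A–F and has four ingredients.

i.) A small gap forces $D$ to be small at some $Q_0$ and to nearly dominate $W_p(\cdot,P)$. Each lower bound builds a random distribution with most of its mass on few atoms, whose mean penalty is close to $D(Q_0)$.

ii.) For Lipschitz penalties we use two stick-breaking distributions whose minibatches have *exactly the same law*. One is close to $Q_0$ and the other is far from $P$.

iii.) For bounded penalties we use a Dirichlet process centred at $Q_0$. Its mean penalty is a bounded rational function of the concentration parameter. The positions of the poles produce the factor $M^3$.

iv.) The upper bound in part 1 is the known Hungarian bound. Those in parts 2 and 3 come from explicit polynomials, described in Sections 4 and 3.

The proof of part 1 also covers the penalty in the SAE objective. Let $\mathrm{OT}_\varepsilon$ be the transport cost for $\rho^p$ with $\varepsilon$ times the relative entropy to the product of the marginals added. Put $\mathrm S_\varepsilon(Q,Q')=\mathrm{OT}_\varepsilon(Q,Q')-\frac12\mathrm{OT}_\varepsilon(Q,Q)-\frac12\mathrm{OT}_\varepsilon(Q',Q')$. Hats denote independent empirical measures of size $M$.

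**Corollary 2.2.** *Under the assumptions of Theorem 2.1, the penalty $D(Q)=\beta\,\mathbb E\big[\mathrm S_\varepsilon(\hat Q,\hat P)_+^{1/p}\big]$ has gap at least $c(\beta^pM)^{-1/(d+1-p)}$, uniformly in $\varepsilon\ge0$.*

## 3 THE COLLISION PENALTY

### 3.1 DETECTING NON-UNIFORMITY

Markov's inequality states that a polynomial of degree $n$ satisfies $\|f'\|_\infty\le2n^2\|f\|_\infty$ on $[0,1]$. The Fejér polynomial $\varphi_n$, of degree $n-1$, is defined by $\varphi_n(\sin^2\theta)=\big(\frac{\sin n\theta}{n\sin\theta}\big)^2$. On $[0,1]$ it satisfies

$$
\varphi_n(0)=1,\quad 0\le\varphi_n(t)\le\min\Big\{1,\frac1{n^2t}\Big\},\quad|\varphi_n'|\le2n^2,\quad|\varphi_n''|\le4n^4. \tag{2}
$$

Let $q$ be a probability vector on $k$ bins and $u$ the uniform vector. Consider

$$
V(q)=\sum_{i_1,\dots,i_n\ \text{distinct}}q_{i_1}\cdots q_{i_n}\,\varphi_n(q_{i_1}+\dots+q_{i_n}). \tag{3}
$$

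One half of the batch selects $n$ bins, and the other half evaluates $\varphi_n$ at their total mass. The selection gains a factor $n$ in sensitivity, and the slope of $\varphi_n$ gains a factor $n^2$. This follows the quantum collision algorithm of Brassard et al. (1998). The main work is to show that, for $k\ge2000n^3$, the vector $u$ is a global maximizer of $V$ with a quadratic margin. This leads to the following lemma.

**Lemma 3.1.** *For $k,M\ge2$ there is a polynomial $U$ of degree at most $M$ with $U(u)=0$ such that, for every probability vector $q$,*

$$
c\min\{1,\Lambda\|q-u\|_1^2\}\le U(q)\le1,\qquad\Lambda=\min\{M^3/k,\ (M^3/k)^{2/3}\}.
$$

### 3.2 THE PENALTY

To handle general priors we use a version of the reduction of Goldreich (2016). Suppose $\mathcal C_j$ has $K$ cells. Give each cell $B$ its own $\lfloor KP(B)\rfloor+1$ bins, and add empty bins until there are $k_j=2K$. Let $\tilde Q$ spread each $Q(B)$ evenly over the bins of $B$. The entries of $\tilde P$ are at most $2/k_j$, so

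$$
q=u+\tfrac12(\tilde Q-\tilde P)
$$

is a probability vector. It is affine in $Q$, and $\|q-u\|_1=\tau_j(Q,P)/2$. Let $U_j(Q)=U(q)$. The *collision penalty* is a multiple of

$$
D_{\rm col}(Q)=\sum_{j=1}^Je_jU_j(Q),\qquad e_j=h_j+(h_J/h_j)^{1/(6p)}. \tag{4}
$$

## 4 THE MULTISCALE HELLINGER PENALTY

A Lipschitz penalty calls for smooth cells. Let $P$ be regular. For $j\ge1$, take a maximal $h_j/8$-separated set $N_j$, and for $v\in N_j$ put

$$
b_v(z)=\big(1-4\rho(z,v)/h_j\big)_+,\qquad\psi_v=b_v\Big/\Big(\sum_{v'\in N_j}b_{v'}^p\Big)^{1/p}.
$$

Level $0$ has the single function $\psi=1$. Let $E_j$ consist of the pairs $e=(v,v')\in N_{j-1}\times N_j$ for which $\psi_e=\psi_v\psi_{v'}$ is not identically zero. Then $|E_j|\le Ch_j^{-d}$ and $\sum_{e\in E_j}\psi_e^p=1$. Define

$$
q_e=\int\psi_e^p\,dQ,\qquad\pi_e=\int\psi_e^p\,dP,\qquad H_j(Q)=\Big(\sum_{e\in E_j}|q_e^{1/p}-\pi_e^{1/p}|^p\Big)^{1/p}.
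$$

**Lemma 4.1.** *For regular $P$, the map $Q\mapsto(q_e^{1/p})_{e\in E_j}$ is $C/h_j$-Lipschitz from $W_p$ to $\ell_p$, and*

$$
W_p(Q,P)\le h_J+C\sum_{j=1}^Jh_jH_j(Q).
$$

The roots prevent $H_j$ from being a polynomial. We replace them by random roots, obtained by Jackson smoothing. Put $\bar p=\max\{p,2\}$.

**Lemma 4.2.** *For every $n\ge1$ there is a bounded random function $R_n:[0,1]\to[0,\infty)$ with these properties.*

* *(a) For continuous $\Phi$, $\mathbb E\,\Phi(R_n(t))$ is a polynomial in $t$ of degree at most $Cn$.*
* *(b) $\|R_n(t)-R_n(s)\|_{L^p}\le C|t^{1/p}-s^{1/p}|$.*
* *(c) If $t_1+\dots+t_k\le1$ and $k\le n^2$, then $\big(\sum_i\mathbb E|R_n(t_i)-t_i^{1/p}|^p\big)^{1/p}\le C(k/n^2)^{1/\bar p}$.*

Set $m_j=\lceil(h_j/h_J)^{d/4}\rceil$ and $n_j=m_j\lceil|E_j|^{1/2}\rceil$, and let

$$
\Gamma_j(Q)=\sum_{e\in E_j}\mathbb E\,|R_{n_j}(q_e)-\pi_e^{1/p}|^p.
$$

By (c) and $H_j\le2$, all $\Gamma_j$ are bounded by a constant $C_0$. The *multiscale Hellinger penalty* is a multiple of

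$$
D_{\rm hel}(Q)=\sum_{j=1}^Jh_jF_j(Q),\qquad F_j=C_0^{1/p}\,\mathbb E\,R_{m_j}(\Gamma_j/C_0). \tag{5}
$$

## 5 RELATED WORK

Exact latent penalties were studied for population distributions by Patrini et al. (2019) and Husain et al. (2019). Bellemare et al. (2017) and Bińkowski et al. (2018) showed that sample Wasserstein losses are biased. Fatras et al. (2021) and Boïté et al. (2026) analyze minibatch OT itself. Theorem 2.1 optimizes over all minibatch losses.

For $d>2p$, the minimax risk of estimating $W_p$ is $M^{-1/d}$ up to logarithms (Niles-Weed and Rigollet, 2022). Testing equality to a known distribution is easier. For $p=1$ and $d\ge4$, Do Ba et al. (2011) obtain the separation $M^{-2/d}$ up to logarithms, with a matching lower bound. The rejection indicator of their test, with its confidence amplified, is a bounded penalty with that gap. This is the best guarantee we know of in the OT literature. Part 3 improves on it, which is possible because a bounded mean does not require a bounded loss.

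The powers $M^3$ and $M^2$ have precedents in quantum query complexity, where acceptance probabilities are polynomials. The cube governs the collision problem (Brassard et al., 1998; Aaronson and Shi, 2004) and uniformity testing (Bravyi et al., 2011; Canonne et al., 2024). Our estimate (9) is an analogue of the $M^3/s$ bound of Zhandry (2012) for small-range distributions. We prove it with the classical Blaschke-product argument for rational functions. The square appears in the lower bound of Bun et al. (2018) for approximating statistical distance. Our proofs do not invoke these results.

Moment matching by duality is standard in functional estimation (Wu and Yang, 2016). Its use for stick lengths is suggested by $\Lambda$-coalescents (Pitman, 1999), whose finite samples depend on finitely many moments. The local transport estimate behind Lemma 4.1 follows Peyre (2018) and Ledoux (2017).

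## 6 CONCLUSION

On compact latent spaces with $d\ge3p$, and for weights above a constant, the best accuracy of the Wasserstein autoencoder identity is set by the single quantity $\beta M^3$. Lipschitz constraints on the mean or on each batch reduce the usable power of $M$ to two or one.

We have not decided whether the logarithmic weight in part 2 is necessary, nor found the sharp dependence on $\beta$ in parts 1 and 2. Our losses may be very large on individual batches, and we do not claim that they are practical to train with.

## A REDUCTION TO THE LATENT SPACE

**Lemma A.1.** *Let $g_+=\inf_Q[W_p(Q,P)+D(Q)]$ and $g_-=\sup_Q[W_p(Q,P)-D(Q)]$. Then $\operatorname{gap}(D)=\max\{g_+,g_-\}$.*

*Proof.* The least reconstruction error among encoders with $Q_Z=Q$ is $W_p(P_X,G_\#Q)$ (Tolstikhin et al., 2018, Theorem 1). Thus

$$\mathcal L_D=\inf_Q\,[W_p(P_X,G_\#Q)+D(Q)].$$

Since $G$ is $1$-Lipschitz, $|W_p(P_X,G_\#Q)-W_p(P_X,P_G)|\le W_p(Q,P)$. Hence $-g_-\le\mathcal L_D-W_p(P_X,P_G)\le g_+$.

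Conversely, take $\mathcal X=\mathcal Z\times[0,\eta]$ with the sum metric, $G(z)=(z,0)$, and the non-atomic law $P_X=Q'\otimes\mathrm{Unif}[0,\eta]$. Then

$$W_p(Q',Q)\le W_p(P_X,G_\#Q)\le W_p(Q',Q)+\eta.$$

For $Q'=P$ this gives $\mathcal L_D-W_p(P_X,P_G)\ge g_+-\eta$. For general $Q'$, choosing $Q=Q'$ gives $W_p(P_X,P_G)-\mathcal L_D\ge W_p(Q',P)-D(Q')-\eta$. Let $\eta\to0$. ∎

For the lower bounds, fix $\Delta>\operatorname{gap}(D)$. By the lemma there is $Q_0$ with $D(Q_0)\le\Delta$, and $D(Q)\ge W_p(Q,P)-\Delta$ for all $Q$. If $|S|\le s$, every coupling of $Q$ and $P$ moves mass at least $Q(S)-1/4$ over a distance at least $as^{-1/d}$. Consequently, for any random $Q$ and random $S$ with $|S|\le s$,

$$
2\Delta\ge as^{-1/d}\big(\mathbb E\,Q(S)-\tfrac14\big)-\big(\mathbb E\,D(Q)-D(Q_0)\big). \tag{6}
$$

## B BATCHWISE LIPSCHITZ PENALTIES

*Upper bound in part 1.* We have $\mathbb E\,\tau_j(\hat Q,Q)\le(|\mathcal C_j|/M)^{1/2}$. Since $d>2p$, inequality (1) with $h_J\asymp M^{-1/d}$ gives $\mathbb E\,W_p(\hat Q,Q)\le CM^{-1/d}$ for every $Q$. The Hungarian penalty $\mathbb E\,W_p(\hat Q,\hat P)$ is therefore within $CM^{-1/d}$ of $W_p(Q,P)$. It is batchwise $1$-Lipschitz, and Lemma A.1 applies.

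*Lower bound in part 1.* Let $0<h\le1$ and $N=\lceil Ah^{-d}\rceil$. Partition $\mathcal Z$ into at most $N$ sets of diameter at most $h$. On a set of $Q_0$-mass $w$, divide the restriction of $Q_0$ into $\lceil Nw\rceil$ equal measures. This writes $Q_0=\sum_iw_i\mu_i$ with at most $2N$ terms, where $w_i\le1/N$ and each probability $\mu_i$ lives on a set of diameter at most $h$.

Put $Q=\sum_iw_i\delta_{Y_i}$ with independent $Y_i\sim\mu_i$. Draw labels $I_1,\dots,I_M$ independently from $w$, and set $z_m=Y_{I_m}$. Set $z'_m=z_m$ if the label $I_m$ is new, and otherwise draw $z'_m$ afresh from $\mu_{I_m}$. Then $z$ is a batch from $Q$ and $z'\sim Q_0^{\otimes M}$. Moreover,

$$
\rho(z_m,z'_m)\le h,\qquad\Pr(z_m\ne z'_m)\le M/N\le Mh^d. \tag{7}
$$

By Jensen's inequality, $\mathbb E\,D(Q)-D(Q_0)\le\beta h(Mh^d)^{1/p}$. Apply (6) with $S=\{Y_i\}$ to get $2\Delta\ge h\,[c-\beta(Mh^d)^{1/p}]$. Take $h$ to be a small constant times $(\beta^pM)^{-1/d}$. ∎

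*Proof of Corollary 2.2.* Between two batches, $\mathrm{OT}_\varepsilon$ is a minimum over coupling matrices of a linear cost plus a term that does not depend on the points. The cost $\rho^p$ is $p$-Lipschitz in each argument. Replacing $z$ by $z'$ thus changes $\mathrm S_\varepsilon$ by at most $\frac{2p}M\sum_m\rho(z_m,z'_m)$.

Use (7) and $|x_+^{1/p}-y_+^{1/p}|\le|x-y|^{1/p}$ to obtain

$$2\Delta\ge h\,\big[c-\beta(2pMh^{d+1-p})^{1/p}\big].$$

Take $h$ to be a small constant times $(\beta^pM)^{-1/(d+1-p)}$. ∎

## C LOWER BOUND FOR LIPSCHITZ PENALTIES

Let $T_i\in[0,1]$ be i.i.d. with positive mean, and let $Y_i\sim Q_0$ be i.i.d. and independent of them. The associated stick-breaking distribution is

$$
Q=\sum_{i\ge1}w_i\delta_{Y_i},\qquad w_i=T_i\prod_{l<i}(1-T_l). \tag{8}
$$

The mean $\mathbb E\,D(Q)$ depends on the law of $T_1$ only through its first $M$ moments. Indeed, stop after finitely many sticks and give the remaining mass to $Q_0$. The penalty is then a polynomial of degree at most $M$ in each $T_i$ separately. The truncations converge almost surely in total variation, and bounded convergence applies.

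**Step 1: matching moments.** Let $0<\alpha\le1/4$ and $t_0=\alpha/(20M^2)$. Suppose $\deg f<M$ and $|f(t)|\le1+M^2t$ on $[0,1]$. By (2), $g=f\varphi_M$ is bounded by $2$, so $|g'|\le16M^2$. Therefore

$$
|f(t_0)-f(0)|\le|g(t_0)-g(0)|+|f(t_0)|\,(1-\varphi_M(t_0))\le20M^2t_0=\alpha.
$$

The Hahn–Banach and Riesz theorems give a signed measure $\sigma$ on $[0,1]$ such that

$$
\int(1+M^2t)\,d|\sigma|\le\alpha,\qquad f(t_0)-f(0)=\int f\,d\sigma\quad\text{whenever }\deg f<M.
$$

For $0<\eta\le M^{-2}$, let $\nu$ and $\nu'$ be the images of $\delta_0+\sigma_+$ and $\delta_{t_0}+\sigma_-$ under $t\mapsto\eta+(1-\eta)t$. Their moments of orders $0,\dots,M-1$ agree, and their common mass $m$ lies in $[1,5/4]$.

Let $T$ have law $\frac\eta{2t}\nu(dt)$ on $[\eta,1]$, with the remaining probability at $0$. Define $T'$ from $\nu'$ in the same way. Their first $M$ moments agree, so the corresponding distributions (8) satisfy $\mathbb E\,D(Q)=\mathbb E\,D(Q')$.

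Summing geometric series gives, for Borel $B\subset[0,1]$,

$$
\mathbb E\sum_{T_i\in B}w_i=\frac{\nu(B)}m,\qquad\mathbb E\sum_{T_i\in B}w_i^2=\frac{\mathbb E[T^2;T\in B]}{\mathbb E[2T-T^2]}\le\int_Bt\,d\nu.
$$

The same holds with primes.

**Step 2: $Q'$ is concentrated on few atoms.** Let $S$ contain the locations of the first $s=\lceil2/t_0\rceil$ sticks with $T'_i\ge t_0$. All later sticks together have mass at most $(1-t_0)^s\le e^{-2}$. The sticks with $T'_i<t_0$ have expected mass at most $\alpha$. Hence $\mathbb E\,Q'(S)\ge1/2$.

**Step 3: $Q$ is close to $Q_0$.** Condition on the sticks and fix a set $I$ of indices. By Cauchy–Schwarz, the expected $\ell_1$-norm of $\sum_{i\in I}w_i(\delta_{Y_i}-Q_0)$ on $\mathcal C_j$ is at most

$$\min\Big\{2\sum_Iw_i,\ \Big(|\mathcal C_j|\sum_Iw_i^2\Big)^{1/2}\Big\}.$$

For $I=\{i:T_i\le\eta\}$ we have $\sum_Iw_i^2\le\eta$. For its complement, Step 1 gives $\mathbb E\sum w_i\le\alpha$ and $\mathbb E\sum w_i^2\le2\alpha/M^2$. With $h_*=(\alpha M^2)^{-1/d}$, Jensen's inequality yields

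$$
\mathbb E\,\tau_j(Q,Q_0)\le(|\mathcal C_j|\eta)^{1/2}+C\alpha\min\{1,(h_*/h_j)^{d/2}\}.
$$

Insert this in (1), choosing first $J$ large and then $\eta$ small. Since $d>2p$, we get $\mathbb E\,W_p^p(Q,Q_0)\le C\alpha h_*^p$.

**Step 4: conclusion.** The Lipschitz condition gives

$$\mathbb E\,D(Q')-D(Q_0)=\mathbb E\,D(Q)-D(Q_0)\le C\beta\alpha^{1/p}h_*.$$

Apply (6) to $Q'$:

$$
2\Delta\ge\alpha^{1/d}M^{-2/d}\big(c-C\beta\alpha^{1/p-2/d}\big).
$$

Taking $\alpha$ to be a small constant times $\beta^{-pd/(d-2p)}$ proves the lower bound in part 2. ∎

## D LOWER BOUND FOR BOUNDED PENALTIES

Take $T_i\sim\mathrm{Beta}(1,1/x)$ in (8), so that $Q$ is a Dirichlet process. Put $r(x)=\mathbb E\,D(Q)-D(Q_0)$. Then $|r(x)|\le\beta$ for all $x>0$.

The stick labels of a batch partition $\{1,\dots,M\}$. By Ewens' formula (Pitman, 2006, Chapter 3), a partition $\Pi$ has probability

$$
\frac{x^{M-|\Pi|}\prod_{B\in\Pi}(|B|-1)!}{\prod_{j=1}^{M-1}(1+jx)}.
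$$

Given $\Pi$, its blocks receive independent locations from $Q_0$, whatever $x$ is. The partition into singletons gives a batch from $Q_0$. Thus

$$r(x)=\frac{f(x)}{\prod_{j<M}(1+jx)},\qquad\deg f\le M-1,\quad f(0)=0.$$

Consider $g(y)=f(y^2)/\prod_{j<M}(1-\mathrm i\sqrt j\,y)^2$. It has no pole in the closed upper half-plane and is bounded at infinity. On the real line, $|g(y)|=|r(y^2)|\le\beta$. By the maximum principle, $|g|\le\beta$ in the upper half-plane.

Every complex $x$ with $|x|\le1/(4M^3)$ equals $y^2$ for some $y$ in that closed half-plane, and $\sqrt j\,|y|\le1/(2M)$ for $j<M$. Hence

$$
|r(x)|=|g(y)|\prod_{j<M}\left|\frac{1-\mathrm i\sqrt j\,y}{1+\mathrm i\sqrt j\,y}\right|\le\beta\Big(\frac{2M+1}{2M-1}\Big)^{M-1}\le e\beta.
$$

Since $r(0)=0$, the Schwarz lemma gives

$$
|r(1/s)|\le11\beta M^3/s\qquad\text{for }s\ge4M^3. \tag{9}
$$

For an integer $s$ and $x=1/s$, the first $s$ sticks have expected mass $1-(s/(s+1))^s\ge1/2$. By (6),

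$$2\Delta\ge\tfrac a4s^{-1/d}-11\beta M^3/s.$$

For $s=\lceil(88\beta M^3/a)^{d/(d-1)}\rceil$, the right side is at least $\frac a8s^{-1/d}$. This proves the lower bound in part 3. ∎

## E ANALYSIS OF THE COLLISION PENALTY

*Proof of Lemma 3.1.*

**Step 1: the Fejér polynomial.** For $n\ge2$ we have $-\varphi_n'(0)=(n^2-1)/3\ge n^2/4$. By (2), $-\varphi_n'\ge n^2/8$ on $[0,1/(32n^2)]$. The function $\varphi_n(\sin^2\theta)$ decreases on $[0,\pi/n]$, because $x\cot x$ decreases on $(0,\pi)$. It is at most $1/4$ on $[\pi/n,\pi/2]$. Therefore

$$
1-\varphi_n(t)\ge\min\{n^2t/8,\ 1/256\}\qquad(0\le t\le1). \tag{10}
$$

**Step 2: an exponential majorant.** Assume $n\ge2$ and $k\ge2000n^3$. Put $\lambda=2000n^2$, $y_0=n/k\le1/\lambda$ and $\sigma=-\varphi_n'(y_0)\in[n^2/8,2n^2]$. We claim that on $[0,1]$,

$$
\varphi_n(y)\le\Big(\varphi_n(y_0)-\frac\sigma\lambda\Big)+\frac\sigma\lambda e^{-\lambda(y-y_0)}. \tag{11}
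$$

The bracket is at least $1-1/500$. For $y\ge1/(48n^2)$, (10) gives $\varphi_n(y)\le1-1/384$, which proves the claim there.

For smaller $y$, put $v=y-y_0$, so that $|v|\le1/(48n^2)$. Taylor's formula bounds the left side of (11) by $\varphi_n(y_0)-\sigma v+2n^4v^2$. For all real $x$ we have $e^{-x}-1+x\ge\frac13\min\{x^2,|x|\}$. So the right side exceeds $\varphi_n(y_0)-\sigma v$ by at least $\frac\sigma3\min\{\lambda v^2,|v|\}\ge2n^4v^2$. This proves (11).

**Step 3: the quadratic margin.** Let $\kappa=\prod_{i<n}(1-i/k)\ge1/2$, so that $V(u)=\kappa\varphi_n(y_0)$. Maclaurin's inequality states that $\sum_{\text{distinct}}x_{i_1}\cdots x_{i_n}\le\kappa(\sum_ix_i)^n$ for nonnegative $x_1,\dots,x_k$. Substitute (11) in (3) and apply this inequality to both terms:

$$
V(u)-V(q)\ge\frac{\kappa\sigma}\lambda(1-g^n),\qquad g=\sum_iq_ie^{-\lambda(q_i-1/k)}.
$$

Put $b=\lambda/k\le1/n$, $v_i=kq_i-1\ge-1$ and $\tau=\|q-u\|_1$. The $v_i$ sum to zero. From $e^{-x}\le1/(1+x)$ for $x>-1$, and then Cauchy–Schwarz,

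$$
g\le\frac1k\sum_i\frac{1+v_i}{1+bv_i}=1-\frac{b(1-b)}k\sum_i\frac{v_i^2}{1+bv_i}\le1-\frac{b\tau^2}2.
$$

As $nb\tau^2/2\le2$, it follows that $1-g^n\ge nb\tau^2/6$. Also $0\le V\le1$. Thus $U_0=V(u)-V$ has degree at most $2n$, vanishes at $u$, and satisfies

$$
\frac{n^3\tau^2}{96k}\le U_0(q)\le1.
$$

For $n=1$ and any $k$, the choice $U_0=\|q-u\|_2^2$ has the same properties.

**Step 4: using the remaining degree.** Choose

$$n=\max\big\{1,\min\{\lfloor M/2\rfloor,\lfloor(k/2000)^{1/3}\rfloor\}\big\},\qquad r=\lfloor M/(2n)\rfloor+1\ge2.$$

Then $U=1-\varphi_r(U_0)$ has degree at most $M$, vanishes at $u$, and takes values in $[0,1]$. By (10), $U\ge c\min\{1,M^2n\tau^2/k\}$. Finally, $n\asymp\min\{M,k^{1/3}\}$ gives $M^2n/k\asymp\Lambda$. ∎

*Upper bound in part 3.* Let $B\ge1$ and choose $J\ge1$ with $h_J\asymp(BM^3)^{-1/(d-1)}$. Put $L_j=h_j/h_J\in[1,1/h_J]$. Then $M^3/k_j\ge c\,h_JL_j^d/B$. Since $d\ge3p$, the constant $\Lambda_j$ of Lemma 3.1 at level $j$ satisfies

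$$
B\Lambda_j\ge c\min\{h_JL_j^d,\ h_J^{2/3}L_j^{2d/3}\}\ge c\,h_JL_j^{2p+1/3}.
$$

Write $\tau_j=\tau_j(Q,P)$ and $x_j=h_j\tau_j^{1/p}$. If $x_j>h_Je_j$, then $e_j^{2p}\ge L_j^{-1/3}$ gives

$$
Be_j\Lambda_j\tau_j^2\ge x_j\,\frac{B\Lambda_je_j^{2p}}{h_JL_j^{2p}}\ge c\,x_j.
$$

Also $Be_j\ge h_j\ge x_j/2$. By Lemma 3.1, in all cases $x_j\le h_Je_j+CBe_jU_j(Q)$. Since $\sum_je_j\le C$, (1) yields

$$
W_p(Q,P)\le C\Big(h_J+\sum_jx_j\Big)\le Ch_J+C_1B\,D_{\rm col}(Q).
$$

The penalty $D=C_1BD_{\rm col}$ has size $M$, vanishes at $P$, and takes values in $[0,C_2B]$. By Lemma A.1 its gap is at most $Ch_J$. For $\beta\ge C_2$, take $B=\beta/C_2$. ∎

## F ANALYSIS OF THE MULTISCALE HELLINGER PENALTY

*Proof of Lemma 4.1.*

**Step 1: the Lipschitz bound.** At each point, at most $C$ of the functions $b_v$, $v\in N_j$, are nonzero, and one of them is at least $1/2$. So $z\mapsto(\psi_v(z))_v$ is a $C/h_j$-Lipschitz map into the unit sphere of $\ell_p$. The same is true of the tensor product $(\psi_e(z))_e$. For any coupling $(Z,Z')$ of $Q$ and $Q'$, Minkowski's inequality gives

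$$
\sum_e|q_e^{1/p}-(q'_e)^{1/p}|^p\le\mathbb E\sum_e|\psi_e(Z)-\psi_e(Z')|^p\le Ch_j^{-p}\,\mathbb E\,\rho(Z,Z')^p.
$$

**Step 2: local transport.** Define $q_v,\pi_v$ in the same way as $q_e,\pi_e$. Put $P_v=\psi_v^pP/\pi_v$ and $P_e=\psi_e^pP/\pi_e$. We claim that for $v\in N_j$, $\mu=P_v$ and any bounded probability density $f$ with respect to $\mu$,

$$
W_p(f\mu,\mu)\le Ch_j\|f^{1/p}-1\|_{L^p(\mu)}. \tag{12}
$$

The support of $\mu$ has diameter at most $h_j$, which settles $p=1$.

Let $p>1$ and $p'=p/(p-1)$. A log-concave weight on a convex set of diameter $h$ satisfies

$$\inf_t\|g-t\|_{p'}\le C_ph\|\nabla g\|_{p'}$$

for Lipschitz $g$ (Ferone et al., 2012, Theorem 1.1). Up to constants, this inequality survives bi-Lipschitz maps and changes of density bounded above and below. It therefore holds for $\mu$ with constant $K=Ch_j$:

* On a convex body, $\mu$ is comparable to the normalized weight $b_v^p$, which is log-concave on its convex support.
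* On a sphere, the same is true after the azimuthal projection that preserves distances to $v$.
* At level $0$, it is the usual Poincaré inequality on $\mathcal Z$.

For Lipschitz $g$, let $g_s(x)=\min_y\{g(y)+\rho(x,y)^p/(ps^{p-1})\}$ and $g_0=g$. This function is Lipschitz in $(s,x)$. For each $x$ and almost every $s$ it satisfies $\partial_sg_s\le-|\nabla g_s|^{p'}/p'$ (Ambrosio et al., 2013, Section 3). Put $\theta(s)=1-(1-s)^p$ and $\mu_s=(1-\theta+\theta f)\mu$. By the Hölder, Poincaré and Young inequalities,

$$
\frac d{ds}\int g_s\,d\mu_s\le-\frac{1-\theta}{p'}\|\nabla g_s\|_{p'}^{p'}+\theta'K\|f-1\|_p\|\nabla g_s\|_{p'}\le\frac{(pK\|f-1\|_p)^p}p.
$$

Integration and Kantorovich duality give $W_p(f\mu,\mu)\le pK\|f-1\|_p$.

Now put $H=\|f^{1/p}-1\|_p$, $m=\int(f-2)_+d\mu$ and $\bar f=\min\{f,2\}+m$. Pointwise comparison gives $m\le\min\{1,CH^p\}$ and $\|\min\{f,2\}-1\|_p\le CH$. Hence $\|\bar f-1\|_p\le CH$, and so $W_p(\bar f\mu,\mu)\le Ch_jH$. Also $W_p(f\mu,\bar f\mu)\le h_jm^{1/p}$. This proves (12).

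**Step 3: chaining.** Put $Q^{(j)}=\sum_{v\in N_j}q_vP_v$ and $\bar Q^{(j)}=\sum_{e\in E_j}q_eP_e$. Then $Q^{(0)}=P$ and $W_p(Q,Q^{(J)})\le h_J$.

Fix $v\in N_{j-1}$ with $q_v>0$. The terms of $\bar Q^{(j)}$ with $e=(v,v')$ sum to $q_vf_vP_v$, where

$$f_v=\sum_{v'}r_e\psi_{v'}^p,\qquad r_e=\frac{q_e/q_v}{\pi_e/\pi_v}.$$

The reverse triangle inequality in $\ell_p$ gives $|f_v^{1/p}-1|^p\le\sum_{v'}|r_e^{1/p}-1|^p\psi_{v'}^p$, $P_v$-almost everywhere. Therefore

$$
q_v\|f_v^{1/p}-1\|_{L^p(P_v)}^p\le q_v\sum_{v'}\Big|\Big(\frac{q_e}{q_v}\Big)^{1/p}-\Big(\frac{\pi_e}{\pi_v}\Big)^{1/p}\Big|^p\le2^p\sum_{v'}|q_e^{1/p}-\pi_e^{1/p}|^p.
$$

The last step is the norm inequality $\|x\|\cdot\big\|\frac x{\|x\|}-\frac y{\|y\|}\big\|\le2\|x-y\|$.

By (12) and the joint convexity of $W_p^p$, we get $W_p(\bar Q^{(j)},Q^{(j-1)})\le Ch_jH_j$. Grouping by $v'$ instead gives $W_p(\bar Q^{(j)},Q^{(j)})\le Ch_jH_j$. Sum over $j$. ∎

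*Proof of Lemma 4.2.* Let $r=\lceil p\rceil+1$, and let $\xi$ have density proportional to $\varphi_n(\sin^2\xi)^r$ on $[-\pi/2,\pi/2]$. By (2), this function is at least $2^{-r}$ for $|\xi|\le1/(2n)$ and at most $C(1+n|\xi|)^{-2r}$ everywhere. Hence $\mathbb E(1+n|\xi|)^{2p}\le C$.

Define $\theta(t)\in(0,\pi/4]$ by $4\sin^2\theta(t)=t+n^{-2}$, and set

$$
\omega(\theta)=(4\sin^2\theta+n^{-2})^{1/2},\qquad R_n(t)=\omega(\theta(t)+\xi)^{2/p}.
$$

Convolving an even $\pi$-periodic function with the density of $\xi$ gives an even trigonometric polynomial in $2\theta$ of degree at most $r(n-1)$. This is a polynomial of the same degree in $\sin^2\theta$, and so in $t$. This proves (a).

The function $\omega$ is $2$-Lipschitz and at least $1/n$. Thus $\omega(\theta+\zeta)/\omega(\theta)$ and its inverse are at most $1+2n|\zeta|$. Put $\bar t=t+2n^{-2}=\omega(\theta(t))^2$. Since $|2/p-1|\le1$, for $|\zeta|\le|\xi|$ we have

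$$
\big|(\omega^{2/p})'(\theta(t)+\zeta)\big|\le C(1+n|\xi|)\,\bar t^{\,1/p-1/2}. \tag{13}
$$

Together with $\theta'(t)\le C\bar t^{-1/2}$, this gives $|R_n'(t)|\le C(1+n|\xi|)t^{1/p-1}$. Integration proves (b).

Next use (13) and $0\le\bar t^{\,1/p}-t^{1/p}\le2n^{-2}\bar t^{\,1/p-1}$ to obtain

$$\mathbb E|R_n(t)-t^{1/p}|^p\le Cn^{-p}\,\bar t^{\,1-p/2}.$$

For $p\le2$, concavity and $\sum_i\bar t_i\le3$ bound the sum over $i$ by $C(k/n^2)^{p/2}$. For $p\ge2$, the inequality $\bar t_i\ge n^{-2}$ bounds it by $Ck/n^2$. This proves (c). ∎

*Upper bound in part 2.* The quantity $\Gamma_j^{1/p}$ is the norm of $(R_{n_j}(q_e)-\pi_e^{1/p})_e$ in $\ell_p(L^p)$. By Lemma 4.1 and Lemma 4.2(b, c), it is $C/h_j$-Lipschitz in $W_p$ and lies within $Cm_j^{-2/\bar p}$ of $H_j$. Applying (b) and (c) again, with $k=1$, shows that $F_j$ has the same two properties.

So $D_{\rm hel}$ is $CJ$-Lipschitz. Since $d>2\bar p$,

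$$
\Big|D_{\rm hel}-\sum_jh_jH_j\Big|\le C\sum_jh_j(h_J/h_j)^{d/(2\bar p)}\le Ch_J.
$$

By Lemma 4.1, a constant multiple $D$ of $D_{\rm hel}$ satisfies $D(Q)\ge W_p(Q,P)-Ch_J$ and $D(P)\le Ch_J$. By Lemma A.1, its gap is at most $Ch_J$.

By Lemma 4.2(a), the degree of $F_j$ is at most

$$Cn_jm_j\le C(h_j/h_J)^{d/2}h_j^{-d/2}=Ch_J^{-d/2}.$$

Take the largest $J$ for which this bound is at most $M$. Then $h_J\asymp M^{-2/d}$ and the weight is at most $C\log M$. If no $J\ge1$ qualifies, then $M\le C$, and $D=0$ suffices because its gap is at most one. This completes the proof of Theorem 2.1. ∎
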